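\documentclass[10pt,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\epf}{\hspace{\fill}$\Diamond$\medskip}

\begin{document}

\title{Local Structure Identifiability of a Large NDS with Identical Subsystems Depends on Their Number Only Through Its Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks for which numbers $N$ the interactions among $N$ copies of one regular descriptor subsystem can be determined from experiment data. Every copy has its own external inputs and outputs. The subsystem connection matrix (SCM) is either completely unknown or a sum of layers with unknown weighted adjacency matrices. Call $N$ identifiable if the networked dynamic system (NDS) is locally identifiable at almost every SCM. With no rank assumption on the subsystem, it is proven that either no $N$ is identifiable, or every large $N$ is, or every large even $N$ is while no odd $N$ is. The last case really occurs. A stable subsystem is constructed whose completely unknown SCM is globally identifiable almost everywhere for each even $N$, and locally identifiable nowhere for each odd $N$. The main tool is a new result on linear matrix equations whose left and right coefficients are noncommutative rational functions of the same matrices. If such a homogeneous equation has only the zero solution for one tuple of matrices, then this holds generically in all sufficiently large even sizes.
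\end{abstract}

\section{Introduction}

Many networked dynamic systems (NDS), such as vehicle formations, battery packs and sensor arrays, are assembled from copies of one component. The component is usually modeled in advance, whereas the interactions among the copies have to be estimated from measurements. Whether this is possible can be tested on a small prototype. For such a test to be useful, one must know what it implies when the number of copies is changed.

Existing criteria give this information only in special situations. In \cite{Zhou2020}, it is proven that the structure is identifiable, whatever the number of subsystems, when two transfer function matrices (TFM) of each subsystem are respectively of full normal column rank (FNCR) and of full normal row rank (FNRR). In \cite{vtc2021}, necessary and sufficient conditions are obtained under full measurement, and for homogeneous networks with scalar links. Descriptor subsystems are considered in \cite{zy2021}. It is shown there that reconstructibility of the subsystem connection matrix (SCM) from a time domain model can be checked subsystem by subsystem. The identifiability tests of that paper, in contrast, involve the whole NDS, and their cost for a large NDS is left as an open issue. Identifiability at almost every parameter value has also been studied for networks whose edges are unknown transfer functions \cite{hgb2019,hma2026}, where its local and global versions are now known to differ \cite{Hansson2026}. These studies treat one network at a time.

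In this paper, we fix a subsystem and study the set of all numbers $N$ for which the NDS formed by $N$ copies is locally identifiable at almost every SCM. To our knowledge, this set has not been investigated before. A direct sum argument shows that it is closed under taking multiples, which leaves open that it might consist, for example, of the multiples of $3$. We prove that this cannot happen. Up to finitely many omissions, a nonempty set of this kind consists either of all positive integers or of all even ones. In particular, one identifiable prototype with an odd number of subsystems certifies every sufficiently large NDS. We also construct a subsystem for which the set is exactly that of the even numbers. For this subsystem, adding one copy alternately destroys and restores identifiability, however large the NDS is.

The underlying algebraic question concerns the matrix sizes in which a linear operator built from generic matrices is injective. When the matrices multiply the unknown from one side only, injectivity in one size implies injectivity in all large sizes. This is quantified in \cite{dm2017}, on the basis of the regularity lemma of \cite{iqs2017}. In the present problem, the same matrices act from both sides. The closest result we know in this setting is \cite{Volcic2026}, which proves that the derivative of a single nonconstant noncommutative rational function has generic corank $0$ in all large sizes, or $1$ in all large sizes. For general two-sided operators, such independence of the size fails, because a skew-symmetric operator on a space of odd dimension is singular. We prove that, as far as injectivity in large sizes is concerned, parity is the only possible dependence.

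Section II formulates the problem. Section III gives the classification, and Section IV an NDS whose identifiability is decided by parity. Section V contains concluding remarks. The longer proofs are collected in an appendix.

The following notation is used. $\mathbb{R}$ and $\mathbb{C}$ are the real and complex fields, $\otimes$ is the tensor or Kronecker product, and $\oplus$ is the direct sum. $col\{\cdot\}$ stacks its arguments vertically. A \emph{point of size $n$} is a tuple $X=(X_1,\dots,X_g)$ of complex $n\times n$ matrices, and block operations on tuples are performed componentwise. A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial. It then holds for almost every real value of the variables.

\section{Problem Formulation and Preliminaries}

We adopt the model of \cite{zy2021} with identical subsystems. For $i=1,\dots,N$, the $i$-th subsystem of the NDS $\Sigma_N$ is
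\begin{equation}\label{dyn}
\begin{bmatrix} E\,\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}
=
\begin{bmatrix} A_{xx}&B_{xv}&B_{xu}\\ C_{zx}&D_{zv}&D_{zu}\\ C_{yx}&D_{yv}&D_{yu}\end{bmatrix}
\begin{bmatrix} x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}.
\end{equation}
Here $\delta(\cdot)$ is the time derivative or the forward shift, and the state $x(t,i)$ has dimension $m_x$. The signals $u,y$ are external, while $v,z$ are internal. All coefficient matrices are real and known. The only standing assumption is that the subsystem is \emph{regular}, that is, $\det(\lambda E-A_{xx})\not\equiv0$. Its four TFMs are denoted by $G_{yu}$, $G_{yv}$, $G_{zu}$ and $G_{zv}$.

Stack the signals of the copies component by component, so that the TFMs of the unconnected NDS are $\mathbf{G}_{\star\#}=G_{\star\#}\otimes I_N$. The interactions are described by
\begin{equation}\label{scm}
v(t)=\Phi(\Theta)z(t),\qquad \Phi(\Theta)=\sum_{k=1}^{g}\Phi^{[k]}\otimes\Theta_k .
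\end{equation}
The real matrices $\Phi^{[k]}$ are known, linearly independent and the same for all $N$. Each $\Theta_k\in\mathbb{R}^{N\times N}$ is unknown and arbitrary, and can be regarded as the weighted adjacency matrix of one layer. When the $\Phi^{[k]}$ run through all matrix units, every entry of the SCM is free, and the SCM is called \emph{unconstrained}. Other choices express a priori information, such as forbidden types of links or shared link parameters.

The NDS is regular exactly when $\det[I-\Phi(\Theta)\mathbf{G}_{zv}(\lambda)]\not\equiv0$. This holds at $\Theta=0$ and therefore generically. Only such $\Theta$ are considered. The TFM of the NDS is then
\begin{equation}\label{tfm}
H(\lambda,\Theta)=\mathbf{G}_{yu}+\mathbf{G}_{yv}[I-\Phi(\Theta)\mathbf{G}_{zv}]^{-1}\Phi(\Theta)\mathbf{G}_{zu}.
\end{equation}
Two SCMs can be distinguished by an experiment if and only if their TFMs differ \cite{Zhou2020,zy2021}. The identifiability concepts of \cite{zy2021} therefore take the following form.

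\begin{definition}
$\Sigma_N$ is globally identifiable at $\Theta$ if no other parameter value gives the same TFM. It is locally identifiable at $\Theta$ if this is true within a neighborhood of $\Theta$. The set of all positive integers $N$ for which $\Sigma_N$ is locally identifiable at almost every $\Theta$ is denoted by $\mathbb{I}$.
\end{definition}

Our objective is to determine what the set $\mathbb{I}$ can look like. For a tuple $Z=(Z_1,\dots,Z_g)$, define
\begin{equation}\label{jac}
J_\lambda(\Theta,\Theta')Z=\mathbf{G}_{yv}[I-\Phi(\Theta)\mathbf{G}_{zv}]^{-1}\Phi(Z)[I-\mathbf{G}_{zv}\Phi(\Theta')]^{-1}\mathbf{G}_{zu}.
\end{equation}
Eq.~(\ref{tfm}) gives
\begin{equation}\label{diff}
H(\lambda,\Theta')-H(\lambda,\Theta)=J_\lambda(\Theta,\Theta')(\Theta'-\Theta),
\end{equation}
so that $J_\lambda(\Theta,\Theta)$ is the derivative of $H(\lambda,\cdot)$. The usual Jacobian test reads as follows.

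\begin{lemma}\label{lem:jac}
$N\in\mathbb{I}$ if and only if there are real numbers $\lambda_1,\dots,\lambda_s$ such that $col\{J_{\lambda_i}(\Theta,\Theta)|_{i=1}^s\}$ is defined and injective at some point $\Theta$ of size $N$.
\end{lemma}

\pf If this operator is injective at one point, it is injective at almost every real $\Theta$. At each such $\Theta$, the map $\Theta\mapsto col\{H(\lambda_i,\Theta)|_{i=1}^s\}$ is an immersion and hence locally injective.

Conversely, take $2Nm_x+1$ distinct real numbers with $\det(\lambda_iE-A_{xx})\neq0$. By Cramer's rule, every entry of $H$ is a ratio of two polynomials in $\lambda$ of degree at most $Nm_x$. The samples $H(\lambda_i,\Theta)$ therefore determine $H$ whenever all the matrices $I-\Phi(\Theta)\mathbf{G}_{zv}(\lambda_i)$ are invertible. If the derivative of the sampled map is nowhere injective, the constant rank theorem gives a curve with a constant TFM through every generic real $\Theta$. Hence $N\notin\mathbb{I}$. \epf

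\section{Subsystem Numbers and NDS Structure Identifiability}

The following is the main result of this paper.

\begin{theorem}\label{th:main}
For every regular subsystem (\ref{dyn}) and every parametrization (\ref{scm}), the set $\mathbb{I}$ contains all positive multiples of each of its elements. Moreover, exactly one of the following statements holds.
\begin{enumerate}
\item[(i)] $\mathbb{I}$ is empty.
\item[(ii)] $\mathbb{I}$ contains every sufficiently large even integer and no odd integer.
\item[(iii)] $\mathbb{I}$ contains every sufficiently large integer.
\end{enumerate}
\end{theorem}

To derive it, we isolate the form of the operator (\ref{jac}). A \emph{one-sided pencil} is an expression $\ell(X)=\ell_0\otimes I+\sum_k\ell_k\otimes X_k$ with square coefficients. A \emph{noncommutative rational function} is given by an expression
\[
a(X)=(c\otimes I)\,\ell(X)^{-1}(e\otimes I),
\]
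in which $c$ is a row, $e$ is a column, and $\ell$ is invertible at some point. The expression is defined wherever $\ell(X)$ is invertible. A \emph{two-sided operator} is a matrix $T(X,Y)$ each of whose entries is a finite sum of maps
\begin{equation}\label{twosided}
Z\longmapsto a(X)\,Z\,b(Y),
\end{equation}
with noncommutative rational functions $a$ and $b$. The sizes of $X$ and $Y$ may differ. At a pair of direct sums $\oplus_iX^{i}$ and $\oplus_jY^{j}$, the operator acts as $T(X^{i},Y^{j})$ on the $(i,j)$ block of its argument.

\begin{theorem}\label{th:alg}
Let $T$ be a two-sided operator, not necessarily square. Assume that $T(X,X)$ is defined and injective at some point of size $N_0$. Then $T(X,X)$ is defined and injective at a generic point of size $N$, for every sufficiently large multiple $N$ of $\gcd(2,N_0)$.
\end{theorem}

The proof is given in the appendix. It first factors $T$, so that one irreducible factor can be treated at a time. For such a factor, take two points whose sizes are congruent to $1$ modulo $N_0$. The operator may be singular at both. We connect them in a ring through two auxiliary points, in such a way that the kernel at each of them is mapped bijectively onto the cokernel at the other. Both defects then disappear. The main difficulty is to exclude null vectors that take no part in this coupling. We show that such a vector would force singularity in a size where the operator is known to be invertible.

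\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}: }
Let $N_0\in\mathbb{I}$, and take $\lambda_1,\dots,\lambda_s$ and $\Theta$ from Lemma \ref{lem:jac}. By Eq.~(\ref{jac}), $T=col\{J_{\lambda_i}|_{i=1}^s\}$ is a two-sided operator. It is injective at $\Theta\oplus\cdots\oplus\Theta$, so all multiples of $N_0$ belong to $\mathbb{I}$. By Theorem \ref{th:alg} and Lemma \ref{lem:jac}, all large even integers belong to $\mathbb{I}$. If $N_0$ can be chosen odd, then all large integers do. \epf

\begin{remark}
Suppose that the test of Lemma \ref{lem:jac} succeeds at a single SCM with an odd number of subsystems. Then every sufficiently large NDS is locally identifiable almost everywhere. Conversely, if infinitely many even numbers are missing from $\mathbb{I}$, then $\mathbb{I}$ is empty. Theorem \ref{th:main} also applies when several subsystem types occur in fixed proportions, since one group of them can be treated as a single subsystem.
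\end{remark}

Either one of the two rank conditions of \cite{Zhou2020} excludes Case (ii).

\begin{corollary}\label{cor}
Assume that $G_{zu}$ is of FNRR or that $G_{yv}$ is of FNCR. Then either $\mathbb{I}$ is empty, or $\Sigma_N$ is globally identifiable at almost every $\Theta$ for all sufficiently large $N$.
\end{corollary}

\pf By transposition, it suffices to treat the first assumption. By Eq.~(\ref{diff}), $\Theta$ and $\Theta+Z$ then have the same TFM if and only if
\[
\mathbf{G}_{yv}[I-\Phi(\Theta)\mathbf{G}_{zv}]^{-1}\Phi(Z)\equiv0 .
\]
This condition is linear in $Z$. Hence local and global identifiability coincide, as noted in \cite{zy2021}.

At finitely many values of $\lambda$, the condition reads $(C\otimes I)\ell(\Theta)^{-1}(B\otimes I)\,col\{Z_k\}=0$, where the matrices $B,C$ and the one-sided pencil $\ell$ do not depend on $N$. If $\mathbb{I}$ is nonempty, these values can be chosen so that the coefficient matrix has a left inverse at some point. Let $\Gamma$ be a block matrix of new variables with the shape of that left inverse. The one-sided pencil
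\[
\begin{bmatrix}\ell(\Theta)&B\otimes I\\ \Gamma(C\otimes I)&0\end{bmatrix}
\]
is then invertible at some point. By \cite{dm2017}, quoted as F1 in the appendix, it is generically invertible in every large size. This forces $Z=0$. \epf

\section{An NDS Whose Identifiability Is Decided by Parity}

Case (i) of Theorem \ref{th:main} occurs when $G_{yv}=0$, and Case (iii) occurs when both rank conditions hold. This section shows that Case (ii) occurs as well, even without a priori information.

Let $w=1/(\lambda+2)$ in continuous time and $w=1/(2\lambda)$ in discrete time. Put
\begin{equation}\label{subst}
\phi_0=w,\quad \phi_1=w^4,\quad \phi_2=w^{16},\quad \phi_3=1,\quad \tau=w^{64},\quad \sigma=w^{256}.
\end{equation}
These exponents only serve to make the symbols behave as independent variables. Define
\[
\xi_0=0,\qquad \xi_{j+1}=\sigma\xi_j+\phi_j\quad(0\le j\le3),\qquad \psi=\xi_4=1+\sigma\phi_2+\sigma^2\phi_1+\sigma^3\phi_0 .
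\]
Let $[\Omega_{ij}]_{i,j=0}^{3}$ be the skew-symmetric matrix with $\Omega_{12}=\Omega_{30}=1$, $\Omega_{21}=\Omega_{03}=-1$ and no other nonzero entries. Denote by $\rho_1,\dots,\rho_{32}$ the functions
\[
\sigma^i\phi_j+\Omega_{ij}\tau\phi_1\quad\text{and}\quad \tau^2\sigma^i\phi_j,\qquad 0\le i,j\le3 .
\]
The subsystem has one external input, one external output, internal inputs $v_0,\dots,v_4$ and internal outputs $z_1,\dots,z_{35}$. Its TFMs are given by
\begin{equation}\label{example}
\begin{aligned}
z_k&=\sigma^kv_0+\psi^{-1}\xi_k\,u, && k=1,2,3,\\
z_{3+j}&=\rho_j\,u, && j=1,\dots,32,\\
y&=\psi^{-1}v_0+v_1+\sigma^4v_2+\tau v_3+\tau\sigma^4v_4 .
\end{aligned}
\end{equation}
On the closed instability region, including $\lambda=\infty$, we have $|w|\le1/2$ and therefore $\psi\neq0$. Hence Eq.~(\ref{example}) has a stable realization with $E=I$. As $G_{zv}$ is strictly proper, the NDS is regular and well-posed for every SCM.

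\begin{theorem}\label{th:ex}
Let $\Sigma_N$ consist of $N$ copies of the subsystem (\ref{example}), with an unconstrained SCM. If $N$ is even, then $\Sigma_N$ is globally identifiable at almost every SCM. If $N$ is odd, then $\Sigma_N$ is not locally identifiable at any SCM.
\end{theorem}

The proof is in the appendix, but the mechanism is simple. Let $-P_k\in\mathbb{R}^{N\times N}$ be the block of the SCM that connects the outputs $z_k$ to the inputs $v_0$, for $k=1,2,3$, and put $P_0=I$. These blocks can always be recovered from $H$. The subsystem is designed so that the ambiguity in the other blocks is governed by the null space of
\begin{equation}\label{skew}
\mathcal{K}Z=\sum_{i,j=0}^3\Omega_{ij}P_iZP_j=P_1ZP_2-P_2ZP_1+P_3Z-ZP_3 .
\end{equation}
Since $\mathrm{tr}(Z'\mathcal{K}Z)=-\mathrm{tr}(Z\mathcal{K}Z')$, this operator represents a skew-symmetric bilinear form on a space of dimension $N^2$. It is therefore singular for every odd $N$. For even $N$, take blocks of size $N/2$ and
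\[
P_1=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad
P_2=\begin{bmatrix}0&0\\I&0\end{bmatrix},\quad
P_3=\begin{bmatrix}I&0\\0&0\end{bmatrix}.
\quad\text{Then}\quad
\mathcal{K}Z=\begin{bmatrix}Z_{22}&Z_{12}\\-Z_{21}&-Z_{11}\end{bmatrix}.
\]
Hence $\mathcal{K}$ is generically invertible for every even $N$.

\begin{remark}
The subsystem (\ref{example}) violates both rank conditions, as Corollary \ref{cor} requires. This is the situation of Assumption A2 in \cite{zy2021}. The criterion stated for it in Theorem 2 of the arXiv version of that paper cannot be used here. Under regularity, the polynomial matrix $X(\lambda)-\Phi_0Y(\lambda)$ defined there is square and nonsingular. The associated test matrix thus has no rows, and the test never succeeds. Theorem \ref{th:ex}, like Example 2 of \cite{vtc2021}, shows that such an NDS can nevertheless be identifiable.
\end{remark}

\section{Concluding Remarks}

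For an NDS of identical regular descriptor subsystems with an SCM of the form (\ref{scm}), local identifiability at almost every SCM eventually depends on the number of subsystems only through its parity. Dependence on parity requires that both normal rank conditions fail. It does occur for a stable subsystem with an unconstrained SCM.

Several questions remain. No explicit bound is given here for the size beyond which the pattern is established. Global identifiability has been settled only under a rank condition and for the example. Finally, constraints such as undirected links or the absence of self-loops are not of the form (\ref{scm}), and it would be interesting to know which periods they permit.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proof of Some Technical Results}

\subsection*{A. Conventions and known facts}

Two expressions are identified when they agree wherever both are defined. The noncommutative rational functions then form the free skew field $\mathfrak{F}$, which contains the free algebra $\mathfrak{A}=\mathbb{C}\langle x_1,\dots,x_g\rangle$ \cite{Cohn2006,kvv2020}. Two-sided operators are matrices over
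\[
\mathfrak{R}=\mathfrak{F}\otimes\mathfrak{F}^{op},
\]
where $a\otimes b$ acts by Eq.~(\ref{twosided}). We also use the subring $\mathfrak{S}=\mathfrak{F}\otimes\mathfrak{A}^{op}$. Transposition identifies the opposite rings with the original ones.

An expression built from two-sided operators and their inverses is called \emph{separable} if it equals a two-sided operator. All these expressions respect direct sums in each argument. Hence, for any fixed $m$, an identity between them needs to be checked only on Zariski dense sets of pairs of the sizes $m,2m,3m,\dots$.

A \emph{pencil} is a square two-sided operator of the form
\[
T(X,Y)=T_0\otimes I+\LL(X)+\RR(Y),\qquad
\LL(X)Z=\sum_k(A_k\otimes X_k)Z,\quad \RR(Y)Z=\sum_k(B_k\otimes I)ZY_k .
\]
Here $T_0,A_k,B_k\in\mathbb{C}^{r\times r}$, and $Z$ is a column of $r$ matrices of one shape. The maps $\LL$ and $\RR$ are also applied to rectangular tuples. A block partition of $Z$ means the same partition of each of its $r$ matrices.

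Over a given ring, a matrix of order $s$ is \emph{full} if it is not the product of an $s\times(s-1)$ matrix and an $(s-1)\times s$ matrix. An \emph{atom} is a full noninvertible matrix that is not a product of two noninvertible square matrices. Square matrices $T$ and $T'$ are \emph{stably associated} if $T\oplus I=U(T'\oplus I)V$ with invertible $U,V$ and identity matrices of suitable orders.

The following published results are used.
\begin{enumerate}
\item[F1] A one-sided pencil with $s\times s$ coefficients that is invertible at some point is generically invertible in every size at least $s$ \cite[Theorem 1.8 and Lemma 4.2]{dm2017}.
\item[F2] The tensor product $\mathfrak{S}$ of a skew field and a free algebra is a free ideal ring. It embeds in a skew field over which every full matrix is invertible. Every full noninvertible matrix over $\mathfrak{S}$ is a product of atoms, which are unique up to order and stable association. A matrix stably associated to an atom is an atom \cite[Chapter 2, Sections 3.2 and 7.5]{Cohn2006}.
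\item[F3] A square matrix over $\mathfrak{A}\otimes\mathfrak{A}^{op}$ that becomes invertible under a homomorphism into a skew field is invertible at some pair of points \cite[Theorem 4.8, Remark 2.3 and Proposition 3.8]{kvv2020}.
\end{enumerate}

We also need the standard linearization. Every matrix $F$ over $\mathfrak{R}$ can be written as $CM^{-1}B$, where $B,C$ are constant and $M$ is a pencil that is invertible over $\mathfrak{R}$. Indeed, this holds for $a\otimes1$ and $1\otimes b$, and it is preserved by series and parallel connections. If $F$ is over $\mathfrak{S}$, then $M$ can be taken invertible over $\mathfrak{S}$. By a Schur complement, a square $F$ is stably associated to the pencil $\left[\begin{smallmatrix}M&B\\-C&0\end{smallmatrix}\right]$. Together with F2 and F3, this shows that \emph{every full matrix over $\mathfrak{S}$ is invertible at some pair of points}.

A size is called \emph{good} for a square two-sided operator $T$ if $T(X,X)$ is defined and invertible at a generic point of that size. By F1, finitely many rational functions are simultaneously defined at a generic point of every large size. Therefore, apart from finitely many sizes, stable association over $\mathfrak{R}$ preserves good sizes, and a size is good for a product of square operators exactly when it is good for all the factors.

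\subsection*{B. Two preparatory lemmas}

Let $T$ be a square two-sided operator that is invertible at some pair. Call it \emph{prime} if it has the following property: whenever $p$ is a row and $q$ is a column over $\mathfrak{R}$ such that $pT^{-1}q$ is separable, at least one of $pT^{-1}$ and $T^{-1}q$ is separable. This property is unaffected by adding an identity block or by multiplying with invertible matrices over $\mathfrak{R}$. It is thus preserved by stable association.

\begin{lemma}\label{lem:prime}
Every atom $T$ over $\mathfrak{S}$ is prime.
\end{lemma}

\pf Let $pT^{-1}q=h\in\mathfrak{R}$. Write $p=p_1M^{-1}p_2$, $q=q_1M^{-1}q_2$ and $h=h_1M^{-1}h_2$, with constant outer factors and one pencil $M$ that is invertible over $\mathfrak{R}$. Put
\[
F=\begin{bmatrix}M&-p_2&0&0\\0&T&-q_1&0\\0&0&M&0\\0&0&0&M\end{bmatrix},\qquad
e=\begin{bmatrix}0\\0\\q_2\\h_2\end{bmatrix},\qquad
c=\begin{bmatrix}p_1&0&0&-h_1\end{bmatrix}.
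\]
Then $cF^{-1}e=0$. The second blocks of $cF^{-1}$ and $F^{-1}e$ are $pT^{-1}$ and $T^{-1}q$, respectively. The bordered matrix $\left[\begin{smallmatrix}F&e\\c&0\end{smallmatrix}\right]$ is singular at every pair, so it is not full over $\mathfrak{S}$. Consequently,
\[
F=F_1F_2,\qquad e=F_1e_2,\qquad c=c_1F_2
\]
over $\mathfrak{S}$, with square matrices $F_1$ and $F_2$. Both are full, because $F$ is.

Being block triangular, $F$ is a product of invertible matrices, three matrices stably associated to $M$, and one stably associated to $T$. Every square factor of $M$ has a separable inverse, since $M=M_1M_2M_3$ gives $M_2^{-1}=M_3M^{-1}M_1$. By the uniqueness in F2, at most one atom in any factorization of $F$ has a nonseparable inverse. Hence $F_1^{-1}$ or $F_2^{-1}$ is separable. The assertion follows from $cF^{-1}=c_1F_1^{-1}$ and $F^{-1}e=F_2^{-1}e_2$. \epf

\begin{lemma}\label{lem:cross}
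Let $T$ be a pencil with a good size. There is an integer $n_1$ such that $T(X,Y)$ is generically invertible whenever the sizes of $X$ and $Y$ are both at least $n_1$. In particular, the good sizes that are at least $n_1$ are closed under addition.
\end{lemma}

\pf Let $T(X^0,X^0)$ be invertible. Apply F1 to $T(X^0,Y)$, which is a one-sided pencil in the transposes of the $Y_k$. For some $n_0$, this gives a point $Y^s$ of each size $s\in[n_0,2n_0)$ with $T(X^0,Y^s)$ invertible. By F1 again, all the $T(X,Y^s)$ are invertible for a generic $X$ of any size at least $n_1=2rn_0$. Every size that is at least $n_0$ is attained by a direct sum of copies of the $Y^s$, which proves the first assertion. The second follows by evaluating $T$ at $(X\oplus Y,X\oplus Y)$. \epf

\subsection*{C. Exclusion of inert null vectors}

In Parts C and D, $T$ is a pencil for which all large multiples of $N_0$ are good. Fix $n_1$ as in Lemma \ref{lem:cross}, and a good multiple $m$ of $N_0$ with $m\ge2n_1+N_0$. For variable points $Y,Y'$ of size $m$, write
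\[
\det T(Y,Y')=f_1(Y)\,f_2(Y')\,\Delta(Y,Y'),
\]
where every irreducible factor of the polynomial $\Delta$ involves both $Y$ and $Y'$.

Call a point $X$ \emph{admissible} if $T(X,Y)$ and $T(Y,X)$ are invertible for a generic $Y$ of size $m$. This is an open condition, and it holds generically in each size at least $n_1$. For rectangular tuples $c,b$ of compatible shapes, define
\begin{equation}\label{Q}
Q_X(Y,Y',c,b)=\LL(c)\,T(X,Y')^{-1}\RR(b)+\RR(b)\,T(Y,X)^{-1}\LL(c).
\end{equation}
It maps the space on which $T(X,X)$ acts into the space on which $T(Y,Y')$ acts. For an admissible $X$, call a vector $Z\in\ker T(X,X)$ \emph{inert} if
\[
T(Y,Y')^{-1}Q_X(Y,Y',c,b)Z,
\]
as a rational function of $(Y,Y',c,b)$ with $Y,Y'$ of size $m$, has a denominator coprime to $\Delta$. The inert vectors form a subspace, denoted by $K(X)$.

\begin{lemma}\label{lem:inert}
For every sufficiently large $n\equiv1\pmod m$, a generic point $X$ of size $n$ has $K(X)=0$.
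\end{lemma}

\pf \emph{Step 1: the dimension of $K$ stabilizes.}
A null vector $Z$ is inert if and only if $\Delta$ divides all entries of
\begin{equation}\label{poly}
\det T(Y,X)\,\det T(X,Y')\;\mathrm{adj}\,T(Y,Y')\;Q_X(Y,Y',c,b)Z .
\end{equation}
This expression is polynomial in all its arguments and linear in $Z$. Hence, in each size, $K(X)$ is the kernel of a matrix that is polynomial in $X$. Its dimension is upper semicontinuous. Its minimum $\kappa(n)$ over the admissible points of size $n\ge n_1$ is attained generically.

If $Y_1$ has size $m$ and $T(Y_1,Y_1)$, $T(X,Y_1)$, $T(Y_1,X)$ are invertible, then the definitions give
\begin{equation}\label{split}
K(X\oplus Y_1)=K(X)\oplus0 .
\end{equation}
Thus $\kappa(n+m)\le\kappa(n)$. Choose $n'\equiv-1\pmod{N_0}$ with $n_1\le n'<n_1+N_0$, so that $m-n'\ge n_1$. Take any $n\equiv1\pmod m$ with $n\ge n_1$, so large that $n+n'$ is good and $\kappa(n+dm)=\kappa(n)$ for all $d\ge0$. Suppose that $\kappa(n)>0$.

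Choose generic points $X,Y^-,Y^+$ of the sizes $n$, $n'$, $m-n'$, and generic rectangular tuples $b^-,c^-$. Put
\begin{equation}\label{Xt}
X_t=\begin{bmatrix}X&tb^-\\tc^-&Y^-\end{bmatrix},\qquad Y^*=Y^-\oplus Y^+,\qquad
f(Y)=f_1(Y)f_2(Y)\det T(X,Y)\det T(Y,X).
\end{equation}
Then $\dim K(X)=\kappa(n)$, and $T(X_t,X_t)$ is invertible at $t=1$. Moreover, $f(Y^*)\ne0$ by Lemma \ref{lem:cross}. Fix a nonzero $Z^*\in K(X)$ and a linear projection $\pi$ onto $K(X)$. We will derive the contradiction $\det T(X_t,X_t)\equiv0$.

\emph{Step 2: a family of inert vectors.}
Fix $d\ge2$. Let $\widehat X(\varepsilon)$ have block indices $0,1,\dots,d$ and diagonal blocks $X,Y_1,\dots,Y_d$, where the $Y_i$ are generic points of size $m$. Its $(0,i)$ block is $\varepsilon_ib_i$, its $(i,0)$ block is $\varepsilon_ic_i$, and its other blocks vanish.

For small $\varepsilon$, the dimension of $K(\widehat X(\varepsilon))$ is at most $\kappa(n)$ by Eq.~(\ref{split}) and semicontinuity. It is at least $\kappa(n)$ by the choice of $n$. The map $Z\mapsto\pi Z_{00}$ is injective on this space at $\varepsilon=0$, and hence also nearby. There is therefore a unique $Z(\varepsilon)\in K(\widehat X(\varepsilon))$ with $\pi Z_{00}(\varepsilon)=Z^*$. By Cramer's rule, it is rational in all the data and regular at $\varepsilon=0$.

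Uniqueness has two consequences. First, $Z(\varepsilon)$ is equivariant under permutations of $1,\dots,d$. Second, at $\varepsilon_l=0$ its $l$-th block row and column vanish, and the rest is the corresponding vector for $\widehat X$ with the index $l$ deleted.

For $S\subseteq\{1,\dots,d\}$, put $\varepsilon_S^2=\prod_{l\in S}\varepsilon_l^2$. For distinct $i,j\in\{1,\dots,d\}\setminus S$, define the following Taylor coefficients:
\[
\begin{array}{ll}
Z^S:\ \text{that of }\varepsilon_S^2\text{ in }Z_{00}, & V_j^S:\ \text{that of }\varepsilon_j\varepsilon_S^2\text{ in }Z_{0j},\\[2pt]
U_i^S:\ \text{that of }\varepsilon_i\varepsilon_S^2\text{ in }Z_{i0}, & W_{ij}^S:\ \text{that of }\varepsilon_i\varepsilon_j\varepsilon_S^2\text{ in }Z_{ij}.
\end{array}
\]
Each depends only on those data $(Y_l,b_l,c_l)$ whose index $l$ appears in its label. Comparing coefficients in $T(\widehat X,\widehat X)Z=0$ yields
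\begin{align}
T(X,X)Z^S+\sum_{l\in S}\left[\LL(b_l)U_l^{S\setminus l}+\RR(c_l)V_l^{S\setminus l}\right]&=0,\label{r1}\\
T(Y_i,X)U_i^S+\LL(c_i)Z^S+\sum_{l\in S}\RR(c_l)W_{il}^{S\setminus l}&=0,\label{r2}\\
T(X,Y_j)V_j^S+\RR(b_j)Z^S+\sum_{l\in S}\LL(b_l)W_{lj}^{S\setminus l}&=0,\label{r3}\\
T(Y_i,Y_j)W_{ij}^S+\LL(c_i)V_j^S+\RR(b_j)U_i^S&=0.\label{r4}
\end{align}
The diagonal blocks $Z_{ii}$ with $i\ge1$ do not contribute, because $Z_{ii}$ vanishes at $\varepsilon_i=0$.

We claim that $W_{ij}^S$ has a denominator coprime to $\Delta(Y_i,Y_j)$. Set $\varepsilon_l=0$ for $l\notin S\cup\{i,j\}$. Let $X_S(\varepsilon)$ be the part of $\widehat X$ with indices in $\{0\}\cup S$, and let $Z_S(\varepsilon)$ be its normalized inert vector. Use Eqs.~(\ref{r2})--(\ref{r4}) with $X_S(\varepsilon)$ in the role of $X$ and with empty sums. They show that the coefficient of $\varepsilon_i\varepsilon_j$ in $Z_{ij}$ is
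\[
T(Y_i,Y_j)^{-1}Q_{X_S(\varepsilon)}(Y_i,Y_j,c_i,b_j)Z_S(\varepsilon),
\]
where $c_i$ and $b_j$ are padded with zeros. Since $Z_S(\varepsilon)$ is inert, $\Delta$ can be cancelled from the numerator (\ref{poly}). What remains is a polynomial in $(Y_i,Y_j,c_i,b_j)$, with coefficients regular at $\varepsilon=0$, divided by
\[
f_1(Y_i)f_2(Y_j)\det T(Y_i,X_S(\varepsilon))\det T(X_S(\varepsilon),Y_j).
\]
Taking Taylor coefficients at $\varepsilon=0$ creates no irreducible denominator that involves both $Y_i$ and $Y_j$. This proves the claim.

\emph{Step 3: only the denominators $f(Y_l)$ occur.}
Let $\mathcal{A}_S$ be the $\mathbb{C}$-algebra generated by $1/f(Y_l)$ and the entries of $Y_l,b_l,c_l$, for $l\in S$. Let $\mathcal{Q}_S$ be its field of fractions, and put $\mathcal{A}=\mathcal{A}_{\{1,\dots,d\}}$. We show by induction on $|S|\le d-2$ that all entries of $Z^S,U_i^S,V_j^S,W_{ij}^S$ lie in $\mathcal{A}$.

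Fix $S$ and distinct $i,j\notin S$. By the induction hypothesis, the sums over $l\in S$ in Eqs.~(\ref{r1})--(\ref{r3}) have entries in $\mathcal{A}_S\otimes\mathcal{A}_{\{i,j\}}$. The entries of $Z^S$ lie in $\mathcal{Q}_S$. By Eqs.~(\ref{r2})--(\ref{r4}), those of $U_i^S$, $V_j^S$ and $\Delta(Y_i,Y_j)W_{ij}^S$ lie in the unique factorization domain $\mathcal{Q}_S\otimes\mathcal{A}_{\{i,j\}}$. By the claim of Step 2, so do those of $W_{ij}^S$.

Let $\theta:\mathcal{Q}_S\to\mathbb{C}$ be any linear functional that vanishes on $\mathcal{A}_S$. Apply it to the first tensor factor in Eqs.~(\ref{r1})--(\ref{r4}). All the sums over $l$ disappear, and we obtain
\[
T(X,X)\,\theta Z^S=0,\qquad \theta W_{ij}^S=T(Y_i,Y_j)^{-1}Q_X(Y_i,Y_j,c_i,b_j)\,\theta Z^S .
\]
The entries of $\theta W_{ij}^S$ lie in $\mathcal{A}_{\{i,j\}}$, so $\theta Z^S$ is inert. On the other hand, $\pi Z^S$ is constant, and therefore $\pi\theta Z^S=0$. It follows that $\theta Z^S=0$. Eqs.~(\ref{r2})--(\ref{r4}) then give $\theta U_i^S=0$, $\theta V_j^S=0$ and $\theta W_{ij}^S=0$. As $\theta$ was arbitrary, the induction is complete.

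\emph{Step 4: specialization.}
Since $f(Y^*)\neq0$, Step 3 allows us to substitute
\[
Y_l=Y^*,\qquad b_l=b:=[\,b^-\ \ 0\,],\qquad c_l=c:=col\{c^-,0\}
\]
for all $l$. By permutation symmetry, the resulting values depend only on $s=|S|$. Denote them by $Z^s,U^s,V^s,W^s$. Each sum in Eqs.~(\ref{r1})--(\ref{r3}) now consists of $s$ equal terms. Hence, with
\[
\widetilde X_t=\begin{bmatrix}X&tb\\tc&Y^*\end{bmatrix}=X_t\oplus Y^+,\qquad
\widetilde Z(t)=\sum_{s=0}^{d-2}\frac{t^{2s}}{s!}\begin{bmatrix}Z^s&tV^s\\tU^s&t^2W^s\end{bmatrix},
\]
Eqs.~(\ref{r1})--(\ref{r4}) say that $T(\widetilde X_t,\widetilde X_t)\widetilde Z(t)=O(t^{2d-2})$.

Delete the rows and columns that belong to $Y^+$. This gives a polynomial vector $Z(t)$ with $Z(0)=Z^*\oplus0\neq0$ and $T(X_t,X_t)Z(t)=O(t^{2d-2})$. Multiplication by the adjugate shows that $\det T(X_t,X_t)=O(t^{2d-2})$. This polynomial does not depend on $d$, and $d$ is arbitrary. It must vanish identically, which contradicts invertibility at $t=1$. \epf

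\subsection*{D. Cancellation of two defects}

\begin{lemma}\label{lem:pair}
If $T$ is prime, then it has a good size that is at least $n_1$ and congruent to $2$ modulo $m$.
\end{lemma}

\pf Use the pairing $\langle W,Z\rangle=\sum_{a=1}^r\mathrm{tr}(W_aZ_a)$. The adjoint of $T(X,Y)$ is $T^*(Y,X)$, where the pencil $T^*$ has the coefficients $T_0^T,B_k^T,A_k^T$ in place of $T_0,A_k,B_k$. Lemma \ref{lem:inert} applies to $T^*$ with the same $m$. Let $Q^*$ be the map (\ref{Q}) for $T^*$.

Take a large $n\equiv1\pmod m$ and generic points $X,X'$ of size $n$. Then $T(X,X')$ and $T(X',X)$ are invertible, and $T(X,X)$ and $T(X',X')$ have the same nullity. Neither point has a nonzero inert vector for $T$ or for $T^*$. If the nullity is zero, then $2n$ is good. Assume that it is positive.

Let $\mathcal{Y}$ consist of countably infinitely many points of each of the sizes $m,2m,\dots$. Choose all their entries algebraically independent over the field generated by the coefficients of $T$ and the entries of $X,X'$. Then $\mathcal{Y}$ is Zariski dense in each of these sizes. In addition, $T$ is invertible at every ordered pair from $\mathcal{Y}\cup\{X,X'\}$ other than $(X,X)$ and $(X',X')$.

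\emph{Step 1: a ring of four points.}
Let $Y,Y'$ be direct sums of points of $\mathcal{Y}$, with repetitions allowed. Consider
\[
\widehat X=\begin{bmatrix}X&0&0&\varepsilon b\\ \varepsilon c&Y&0&0\\0&\varepsilon c'&X'&0\\0&0&\varepsilon b'&Y'\end{bmatrix},
\]
with block indices $0,1,2,3$ taken modulo $4$. At $\varepsilon=0$, the operator $T(\widehat X,\widehat X)$ acts separately on the sixteen blocks $(i,j)$ of its argument. It is invertible on all of them except $(0,0)$ and $(2,2)$. Its term of order $\varepsilon$ moves the block $(i,j)$ to $(i+1,j)$ through $\LL$, and to $(i,j-1)$ through $\RR$. At least four moves are needed to go from a diagonal block to a diagonal block. Eliminating the fourteen invertible blocks therefore leaves the Schur complement
\[
\bigl(T(X,X)\oplus T(X',X')\bigr)-\varepsilon^4\mathcal{B}+O(\varepsilon^5).
\]
Here $\mathcal{B}$ is a sum over the paths of four moves. Each term is the product of the moves, interlaced with the inverses of $T$ on the three intermediate blocks. If $\mathcal{B}$ induces a bijection from the kernel to the cokernel of $T(X,X)\oplus T(X',X')$, then the Schur complement is invertible for small $\varepsilon\neq0$. As the size of $\widehat X$ is congruent to $2$ modulo $m$, it suffices to achieve this.

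Let $\mathcal{E}$ be the direct sum, over the points of $\mathcal{Y}$, of the spaces spanned by the tensors $c\otimes c'$ of the appropriate shapes. Define $\mathcal{E}'$ in the same way from $b'\otimes b$. The triples $(Y,c,c')$ and $(Y',b',b)$ determine elements $\alpha\in\mathcal{E}$ and $\omega\in\mathcal{E}'$ by summation over their direct summands, and all elements arise in this way. Moreover, $\mathcal{B}$ is a bilinear function of $(\alpha,\omega)$.

In the paths with the move sequences $\LL\LL\LL\LL$, $\RR\RR\RR\RR$, $\LL\LL\RR\RR$ and $\RR\RR\LL\LL$, the element $\alpha$ enters only through one of the four factors
\[
\LL(c')T(Y,X^\circ)^{-1}\LL(c),\qquad \RR(c)T(X^\circ,Y)^{-1}\RR(c'),\qquad X^\circ\in\{X,X'\}.
\]
These are matrices of a fixed size that are linear in $\alpha$. They vanish on a subspace $\mathcal{E}_0\subseteq\mathcal{E}$ of finite codimension. For $\alpha\in\mathcal{E}_0$, only the paths through $(1,3)$ or $(3,1)$ remain. The induced map then has the form $\left[\begin{smallmatrix}0&\beta'\\ \beta&0\end{smallmatrix}\right]$, where $\beta$ maps $\ker T(X,X)$ to the cokernel of $T(X',X')$. Adding the four paths through $(1,3)$ gives
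\begin{equation}\label{beta}
\langle W,\beta(\alpha,\omega)Z\rangle=\bigl\langle Q^*_{X'}(Y',Y,b',c')W,\;T(Y,Y')^{-1}Q_X(Y,Y',c,b)Z\bigr\rangle
\end{equation}
for $Z\in\ker T(X,X)$ and $W\in\ker T^*(X',X')$. We use this formula to define $\beta$ on all of $\mathcal{E}\times\mathcal{E}'$. The map $\beta'$ is obtained by exchanging the two halves of the ring.

We show below that $\beta$ takes an invertible value on every product of two subspaces of finite codimension. By symmetry, so does $\beta'$. Both are then invertible at a generic element of a suitable finite dimensional subspace of $\mathcal{E}_0\times\mathcal{E}'$, which proves the lemma.

\emph{Step 2: failure gives a bilinear form of finite rank.}
On the given product of subspaces, let $\beta_0=\beta(\alpha_0,\omega_0)$ have maximal rank, and suppose that it is singular. Choose a nonzero $Z\in\ker\beta_0$, and a nonzero $W\in\ker T^*(X',X')$ that annihilates the range of $\beta_0$.

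Impose on $\alpha$ and $\omega$ the finitely many further linear conditions $\beta(\alpha,\omega_0)=0$ and $\beta(\alpha_0,\omega)=0$. Then
\[
\beta(\alpha_0+\alpha,\omega_0+t\omega)=\beta_0+t\beta(\alpha,\omega).
\]
We now use the classical maximal rank argument \cite{Flanders1962}. If $\langle W,\beta(\alpha,\omega)Z\rangle\neq0$, the rank would increase for small $t\ne0$. Hence the scalar bilinear form (\ref{beta}) vanishes on a product of subspaces of finite codimension. It therefore has finite rank on $\mathcal{E}\times\mathcal{E}'$.

\emph{Step 3: finite rank gives separability.}
With $X$ fixed, $T(Y,X)^{-1}$ acts by left multiplications with rational functions of $Y$. Likewise, $T(X,Y')^{-1}$ acts by right multiplications with rational functions of $Y'$. It follows that there are finitely many columns $q_\nu$ and rows $p_\mu$ over $\mathfrak{R}$, independent of the sizes, such that
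\[
Q_X(Y,Y',c,b)Z=\sum_\nu q_\nu(Y,Y')[\gamma_\nu\eta_\nu],\qquad
\langle Q^*_{X'}(Y',Y,b',c')W,\Xi\rangle=\sum_\mu\gamma'_\mu\,\bigl(p_\mu(Y,Y')\Xi\bigr)\,\eta'_\mu .
\]
Here $(\gamma_\nu,\eta_\nu)$ runs through the pairs formed by a column of $c$ and a row of $b$. Similarly, $(\gamma'_\mu,\eta'_\mu)$ runs through the pairs formed by a row of $c'$ and a column of $b'$.

Fix $\mu,\nu$ and put $h=p_\mu T^{-1}q_\nu$. Keeping only the corresponding rows and columns of $c,b,c',b'$ reduces Eq.~(\ref{beta}) to $\gamma'\,h(Y,Y')[\gamma\eta]\,\eta'$. Let $\gamma,\gamma',\eta,\eta'$ be standard basis vectors. Arrange the resulting numbers in an infinite matrix, with rows indexed by $(Y,\gamma,\gamma')$ and columns indexed by $(Y',\eta,\eta')$, where $Y,Y'\in\mathcal{Y}$. By Step 2, this matrix has finite rank. It is thus a finite linear combination of products of one of its columns with one of its rows.

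When $Y'$ is fixed, $T(\cdot,Y')$ is a one-sided pencil. So each column lists the entries of one rational function of $Y$. In the same way, each row lists the entries of one rational function of $Y'$. Consequently, $h$ agrees on $\mathcal{Y}\times\mathcal{Y}$ with an element of $\mathfrak{R}$. By density, $h$ is separable.

\emph{Step 4: separability gives an inert vector.}
Every $p_\mu T^{-1}q_\nu$ is separable, and $T$ is prime. Hence either all the $T^{-1}q_\nu$ or all the $p_\mu T^{-1}$ are separable.

Consider the first case. For a large integer $a$, the separable expressions are defined generically in size $am$. In that size, the reduced denominator of each entry of $T^{-1}q_\nu$ has the form $e_1(Y)e_2(Y')$. It also divides $\det T(Y,Y')\det T(Y,X)\det T(X,Y')$. Therefore it does not vanish identically when each argument is restricted to direct sums of $a$ copies of a point of size $m$. This restriction shows that $T^{-1}q_\nu$ has a denominator of the same product form in size $m$. Thus $Z$ is inert for $T$.

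In the second case, the same argument for the adjoints shows that $W$ is inert for $T^*$. Both conclusions contradict the choice of $X$ and $X'$. \epf

\subsection*{E. Proof of Theorem \ref{th:alg}}

Let $T(X^0,X^0)$ be injective, with $X^0$ of size $N_0$. Every linear map on $\mathbb{C}^{N_0\times N_0}$ is a finite sum of maps $Z\mapsto UZV$. Write the entries of a left inverse of $T(X^0,X^0)$ in this form, and adjoin all the matrices $U,V$ that occur as new variables. This gives a two-sided operator $\Gamma$ such that $\Gamma T$ is square and has the good size $N_0$. By direct sums, all multiples of $N_0$ are good. Since $T$ is injective wherever $\Gamma T$ is invertible, it suffices to treat $\Gamma T$.

Replace $\Gamma T$ by a stably associated pencil. This pencil is invertible at some pair, so it is full over $\mathfrak{S}$. If it is invertible over $\mathfrak{S}$, then all large sizes are good. Otherwise, factor it into atoms by F2. All large multiples of $N_0$ are good for each atom. By Lemma \ref{lem:prime} and linearization, each atom is stably associated to a prime pencil with the same large good sizes.

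For such a pencil, the good sizes that are at least $n_1$ form an additive semigroup by Lemma \ref{lem:cross}. Its greatest common divisor divides $N_0$. By Lemma \ref{lem:pair}, it also divides $2$. An additive semigroup of positive integers contains all large multiples of its greatest common divisor. Hence all large multiples of $\gcd(2,N_0)$ are good for each of the finitely many atoms, and therefore for $\Gamma T$. \epf

\subsection*{F. Proof of Theorem \ref{th:ex}}

We first treat $\sigma,\tau,\phi_0,\phi_1,\phi_2$ as independent variables, with $\phi_3=1$. Define the real vector spaces
\[
\mathcal{V}_y=\mathrm{span}\{1,\sigma^4,\tau,\tau\sigma^4\},\quad
\mathcal{V}_u=\mathrm{span}\{\rho_1,\dots,\rho_{32}\},\quad
\mathcal{V}=\mathrm{span}\{\sigma^i\phi_j\tau^k:\ 0\le i\le7,\ 0\le j,k\le3\}.
\]
For $0\le i,j\le3$, the space $\mathcal{V}_u+\tau\mathcal{V}_u$ contains $\sigma^i\phi_j\tau^k$ successively for $k=3,2,1,0$. Hence the $128$ products of the listed generators of $\mathcal{V}_y$ and $\mathcal{V}_u$ span $\mathcal{V}$. As $\dim\mathcal{V}=128$, they form a basis.

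An unconstrained SCM thus corresponds, linearly and bijectively, to the following $N\times N$ matrices.
\begin{itemize}
\item Real matrices $P_1,P_2,P_3$, where $-P_k$ connects $z_k$ to $v_0$.
\item A matrix $R$ over $\mathcal{V}_u$, which collects the links from $z_4,\dots,z_{35}$ to $v_0$.
\item Matrices $L_1,L_2,L_3$ over $\mathcal{V}_y$, where $L_k$ collects the links from $z_k$ to $v_1,\dots,v_4$.
\item A matrix $H_0$ over $\mathcal{V}$, which collects the remaining links.
\end{itemize}
Below, sums over $k$ run from $1$ to $3$, and sums over $i,j$ from $0$ to $3$. Put $P=I+\sum_k\sigma^kP_k$ and $L=\sum_k\sigma^kL_k$. The interconnection gives $Pv_0=(R-\psi^{-1}\sum_k\xi_kP_k)u$, and therefore
\begin{equation}\label{Hex}
H=H_0+\psi^{-1}\sum_k\xi_kL_k+(\psi^{-1}I+L)P^{-1}\Bigl(R-\psi^{-1}\sum_k\xi_kP_k\Bigr).
\end{equation}

The entries of $\psi^2H$ are polynomials of degree at most $3$ in each of $\phi_0,\phi_1,\phi_2,\tau$, with coefficients in $\mathbb{R}(\sigma)$. The substitution (\ref{subst}) sends the monomials with these degree bounds to $1,w,\dots,w^{255}$, which are linearly independent over $\mathbb{R}(w^{256})$. For every $N$, two SCMs therefore have the same TFM if and only if their expressions (\ref{Hex}) agree with the variables independent.

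Note that $\xi_1,\xi_2,\xi_3,\psi$ and $\phi_0,\dots,\phi_3$ are two bases of the same space over $\mathbb{R}(\sigma,\tau)$. Hence $\xi_1,\xi_2,\xi_3$ are linearly independent modulo $\psi$. Mark the data of a second SCM with a prime. If $H'=H$, then multiplication by $\psi^2$ and reduction modulo $\psi$ give $P'^{-1}P_k'=P^{-1}P_k$. Setting $\sigma=0$, we obtain $P_k'=P_k$.

Assume from now on that $P'=P$. Write $\bar R=R'-R$, and define $\bar L_k$, $\bar L$ and $\bar H_0$ likewise. Define matrices $U,Z_0,\dots,Z_3$ over $\mathbb{R}(\sigma)[\tau]$ by
\[
U=\bar LP^{-1},\qquad P^{-1}\bar R=\sum_j\phi_jZ_j=\psi Z_3+\sum_k\xi_k(Z_{k-1}-\sigma Z_k).
\]
Subtraction in Eq.~(\ref{Hex}) gives
\[
H'-H=\psi^{-1}\sum_k\xi_k\bigl(\bar L_k-UP_k+Z_{k-1}-\sigma Z_k\bigr)+\bar H_0+Z_3+L'P^{-1}R'-LP^{-1}R .
\]
Hence $H'=H$ if and only if
\begin{align}
\bar L_k&=UP_k+\sigma Z_k-Z_{k-1},\qquad k=1,2,3,\label{e1}\\
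-\bar H_0&=Z_3+L'P^{-1}R'-LP^{-1}R=Z_3+UR+L'\sum_j\phi_jZ_j .\label{e2}
\end{align}

\emph{Odd $N$.} At any SCM, the operator $\mathcal{K}$ of Eq.~(\ref{skew}) has a nonzero real null vector $Z$. Put
\[
\bar R=\sum_{i,j}\sigma^i\phi_jP_iZP_j,\qquad \bar L_k=\sigma^4ZP_3P_k-ZP_{k-1}.
\]
The entries of $\bar L_k$ lie in $\mathcal{V}_y$. Those of $\bar R$ lie in $\mathcal{V}_u$, because $\mathcal{K}Z=0$. We have $Z_j=ZP_j$ and $U=\sigma^4ZP_3-\sigma Z$, so Eq.~(\ref{e1}) holds. The right side of Eq.~(\ref{e2}) has entries in $\mathcal{V}$, and thus defines an allowed $\bar H_0$. This gives a different SCM with the same TFM. It tends to the original SCM when $Z$ is scaled to zero, so local identifiability fails.

\emph{Even $N$.} Write $R=\sum_j\phi_jR_j$. Almost every SCM has the following properties.
\begin{enumerate}
\item[(a)] $\mathcal{K}$ and $P_3$ are invertible, and $\det P$ has only simple roots in $\sigma$.
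\item[(b)] Let $\mu$ be any such root, and write the residue of $P^{-1}$ at $\mu$ as $rs$, with a nonzero column $r$ and a nonzero row $s$. Then $L(\mu)r$ and $r$ are linearly independent over $\mathbb{C}(\tau)$, and $sR_0(\mu)\neq0$.
\end{enumerate}
Indeed, invertibility of $\mathcal{K}$ was shown to be generic in Section IV, and the other conditions in (a) hold for suitable diagonal $P_k$. For a fixed $P$, each condition in (b) excludes a proper algebraic subset of the remaining parameters, because $\mu\neq0$ and $N\ge2$.

Fix such an SCM, and let $H'=H$. Multiplying Eq.~(\ref{e1}) by $\sigma^k$ and summing over $k$ gives
\begin{equation}\label{e3}
U=\sigma^4Z_3-\sigma Z_0 .
\end{equation}
The residues of the $Z_j$ at a root $\mu$ have their columns in the span of $r$. Eq.~(\ref{e3}) therefore implies $\bar L(\mu)r=\gamma r$ for some $\gamma\in\mathbb{C}(\tau)$. The coefficient of $\phi_0$ in Eq.~(\ref{e2}) shows that $L'P^{-1}R_0'-LP^{-1}R_0$ is a polynomial. Its residue at $\mu$ vanishes, that is,
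\[
\bigl(L(\mu)r+\gamma r\bigr)\,sR_0'(\mu)=L(\mu)r\,sR_0(\mu).
\]
By (b), this gives $sR_0'(\mu)=sR_0(\mu)\neq0$ and $\gamma=0$. Hence $U$ and $Z_0$ have no pole at $\mu$. By Eq.~(\ref{e1}) and $\mu\neq0$, neither have $Z_1,Z_2,Z_3$. Thus all the $Z_j$ are polynomials. Since $PZ_j$ has degree at most $3$ in $\sigma$ and $P_3$ is invertible, they do not depend on $\sigma$.

Eqs.~(\ref{e1}) and (\ref{e3}) now read
\[
\bar L_k=\sigma^4Z_3P_k+\sigma(Z_k-Z_0P_k)-Z_{k-1}.
\]
The entries of $\bar L_k$ lie in $\mathcal{V}_y$. This forces $Z_k=Z_0P_k$ and $Z_0=Z+\tau\widetilde Z$, with real matrices $Z$ and $\widetilde Z$. Consequently,
\[
\bar R=\sum_{i,j}\sigma^i\phi_jP_i(Z+\tau\widetilde Z)P_j .
\]
The entries of $\bar R$ lie in $\mathcal{V}_u$, which requires
\[
\sum_{i,j}\sigma^i\phi_jP_i\widetilde ZP_j=\phi_1\,\mathcal{K}Z .
\]
The coefficient of $\sigma^0\phi_0$ gives $\widetilde Z=0$. Then $\mathcal{K}Z=0$, and $Z=0$ by (a). It follows that $\bar R$, all the $\bar L_k$ and $\bar H_0$ vanish, so the two SCMs coincide. \epf

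\end{document}
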